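\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\def\R{\mathbb R}\def\E{\mathbb E}\def\G{\mathrm G(D,d)}\def\X{\mathcal X}
\def\bx{\mathbf x}\def\by{\mathbf y}\def\bz{\mathbf z}\def\bg{\mathbf g}
\def\bu{\mathbf u}\def\bv{\mathbf v}\def\ba{\mathbf a}\def\bb{\mathbf b}
\def\bn{\mathbf n}\def\eps{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Sample Complexity of $\ell_p$-Recovery of the Most Significant Subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data are drawn from a mixture of the uniform distributions on the unit spheres of $K$ linear $d$-dimensional subspaces of $\R^D$, with weights $\alpha_1,\dots,\alpha_K$, and of uniform outliers with weight $\alpha_0$. Lerman and Zhang proved that if $\beta=\alpha_1-\sum_{i\ge2}\alpha_i>0$, $0<p\le1$ and the sample is large, then the first subspace minimizes the sum of the $p$th powers of the distances to the data. We show that the sample size which guarantees this for all positions of the subspaces is
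\[
\frac{d}{\beta+(1-p)\alpha_1}\Big(1+\frac{p^2\alpha_0d}{\alpha_1D}\Big)
+\frac1{\beta^2}\Big(\alpha_1+\frac{p^2\alpha_0d}{D(D-d)}\Big),
\]
up to absolute constants. The upper and lower bounds match for all dimensions, weights and exponents $0<p\le1$. In particular, for fixed weights $O(d)$ points suffice, whatever the ambient dimension, the number of subspaces and the angles between them. When $\beta/\alpha_1$ is small, $p=1$ can require far more points than any fixed $p<1$. The same sample size gives near recovery under adversarial noise.
\end{abstract}

\section{Introduction}

Principal component analysis fits a subspace by least squares, so a small part of the data can pull the fit away from a subspace that contains the rest. A classical remedy is to lower the exponent. Given a data set $\X\subset\R^D$ and $0<p\le1$, \emph{geometric $\ell_p$ minimization} looks for a $d$-dimensional linear subspace $L$ that minimizes
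\begin{equation}\label{energy}
e_{\ell_p}(\X,L)=\sum_{\bx\in\X}\dist(\bx,L)^p .
\end{equation}
Lerman and Zhang \cite{LZ} showed that this estimator can exactly recover one subspace among several, in the presence of any fixed fraction of spherically symmetric outliers. Their sample size is a polynomial in $d$ and $D$, and they left tighter estimates open. Here we determine its correct order in all the parameters.

\subsection{The Most Significant Subspace and its Margin}

Suppose that subspaces $L_1^*,\dots,L_K^*$ have mixture weights $\alpha_1,\dots,\alpha_K$. Following \cite{LZ}, we call $L_1^*$ \emph{most significant} if its margin
\begin{equation}\label{margin}
\beta=\alpha_1-\sum_{i=2}^K\alpha_i
\end{equation}
is positive. The sum appears because the competing subspaces may nearly coincide.

In a finite sample, $L_1^*$ can lose in two ways. A fixed competitor may have smaller energy by chance, and this is governed by $\beta$. Alternatively, a subspace between $L_1^*$ and its competitors may use its many degrees of freedom to overfit. Strict concavity of $t^p$ penalizes such intermediate subspaces, and we will see that this second failure is governed by the \emph{effective margin}
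\[
\beta_p=\beta+(1-p)\alpha_1 .
\]

\subsection{Background and Related Work}

Theorem 1.1 of \cite{LZ} is the starting point of this paper. Its estimates give exact recovery when the sample size $N$ exceeds the order
\begin{equation}\label{old}
d^{\max(13p,2)+1}D^{3p}\max(D-d,d+1)\log D ,
\end{equation}
with constants that depend on $K$, $p$, the weights and the distance from $L_1^*$ to the other subspaces. The companion paper \cite{LZ11} recovers all $K$ subspaces under a bound on the fraction of outliers.

Most later work concerns $p=1$ and a single subspace. Lerman and Maunu \cite{FMS} proposed a reweighted least squares algorithm for \eqref{energy}, and Lerman et al.\ \cite{IRLS} proved global convergence of a variant under deterministic conditions. Maunu, Zhang and Lerman \cite{MZL} analyzed the energy landscape and proved exact recovery by gradient descent for any fixed fraction of outliers and large samples. For dual principal component pursuit, which fits a hyperplane, Zhu et al.\ \cite{Zhu} showed that $N_1$ inliers tolerate on the order of $N_1^2/(dD\log^2D)$ outliers. Ding et al.\ \cite{Ding1} extended the quadratic dependence on $N_1$ to minimization over subspaces of any codimension.

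For several subspaces, the closest results after \cite{LZ} are those of Tsakiris and Vidal \cite{TV} and Ding et al.\ \cite{Ding2}. They treat $p=1$ and $d=D-1$, under dominance conditions that involve the geometry of the arrangement. Tsakiris and Vidal also interpret the limiting problem as a weighted median, a viewpoint that we use. We are not aware of an earlier bound under \eqref{margin} that is linear in $d$ and free of $D$, $K$ and the angles, or of a matching lower bound.

Two of our ideas have precedents in other areas. Gaussian embeddings and bounds free of the ambient dimension are standard in work on coresets for subspace approximation \cite{SW,LMW}. The fact that a median objective can be flat only along a geodesic is quantified in Hadamard spaces by the variance inequalities of Sch\"otz \cite{Sch}. We prove the versions needed here directly.

\subsection{Basic Conventions and Notation}

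Let $1\le d<D$ and let $\G$ be the set of $d$-dimensional linear subspaces of $\R^D$. We write $P_L$ for the orthogonal projector onto $L$, and $Q_L=I-P_L$. If $L,M\in\G$ have principal angles $\theta=(\theta_1,\dots,\theta_d)$, their normalized chordal distance is
\[
\delta(L,M)=\frac{\|P_L-P_M\|_F}{\sqrt{2d}}=\Big(\frac1d\sum_j\sin^2\theta_j\Big)^{1/2}.
\]
The geodesic distance $|\theta|$ used in \cite{LZ} lies between $\sqrt d\,\delta$ and $\frac\pi2\sqrt d\,\delta$. A minimizer of \eqref{energy} over $\G$ is a \emph{global $\ell_p$ subspace}.

The Euclidean norm is $|\cdot|$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\|X\|_s$ is the $L^s$ norm of a random variable. The letters $c,C$ denote positive \emph{absolute} constants that may change from line to line. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ for $A\lesssim B\lesssim A$. No constant depends on $p$.

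\subsection{Setting of This Paper}\label{setting}

We use the model of \cite{LZ}. Let $L_1^*,\dots,L_K^*\in\G$ be distinct. Let $\mu_0$ be the uniform distribution on $\mathbb S^{D-1}$, and let $\mu_i$ be the uniform distribution on $\mathbb S^{D-1}\cap L_i^*$. The weights $\alpha_0\ge0$ and $\alpha_1,\dots,\alpha_K>0$ sum to one and satisfy $\beta>0$. The data set $\X$ consists of $N$ independent points from $\mu=\sum_{i=0}^K\alpha_i\mu_i$. We ask how large $N$ must be for $L_1^*$ to be the unique global $\ell_p$ subspace with high probability, wherever the subspaces lie.

\subsection{Main Theorems}

Define
\begin{equation}\label{Nstar}
w=\alpha_1d+\frac{p^2\alpha_0d^2}{D},\qquad
v=\alpha_1+\frac{p^2\alpha_0d}{D(D-d)},\qquad
N^*=\frac{w}{\alpha_1\beta_p}+\frac{v}{\beta^2}.
\end{equation}
Thus $N^*$ is the quantity in the abstract. Our first theorem replaces \eqref{old} by $N^*$.

\begin{theorem}\label{main}
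In the setting of \S\ref{setting}, let $0<p\le1$ and $N\ge CN^*$. With probability at least $1-\exp(-cN/N^*)$,
\begin{equation}\label{growth}
e_{\ell_p}(\X,L)-e_{\ell_p}(\X,L_1^*)\ge c\beta N\,\delta(L,L_1^*)^p\quad\text{for all }L\in\G .
\end{equation}
In particular, $L_1^*$ is then the unique global $\ell_p$ subspace.
\end{theorem}

The growth estimate also gives near recovery from noisy data.

\begin{theorem}\label{noise}
On the event \eqref{growth}, the following holds for every $\eta>0$. If each $\bx\in\X$ is replaced by an arbitrary point $\tilde\bx$ and $\frac1N\sum|\tilde\bx-\bx|^p\le\eta^p$, then every global $\ell_p$ subspace $\tilde L$ of the new data satisfies $\delta(\tilde L,L_1^*)\le(C/\beta)^{1/p}\eta$.
\end{theorem}

This radius has the same form as that of \cite[Theorem 1.2]{LZ}. The probability estimate there requires $N$ of order at least $d(D-d)\eta^{-2p}$ for small $\eta$, whereas our sample size does not depend on $\eta$.

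Finally, $N^*$ cannot be reduced for any values of the parameters.

\begin{theorem}\label{lower}
For all $1\le d<D$, $K\ge1$, $0<p\le1$ and all weights as in \S\ref{setting}, there are distinct $L_1^*,\dots,L_K^*\in\G$ such that, for every $N\le cN^*$, with probability at least $c$ the subspace $L_1^*$ is not the unique global $\ell_p$ subspace.
\end{theorem}

\subsection{Relevance of Theory}

We always have $d/2\le N^*\le2d/\beta^2$. For fixed weights, the required number of points is therefore proportional to the number needed to span $L_1^*$. For comparison, \eqref{old} is of order $d^{14}D^4\log D$ when $p=1$.

The formula also separates $p=1$ from $p<1$, which the main theorems of \cite{LZ} do not (see \S4.3 there). Without outliers,
\[
N^*\asymp\frac{d}{\beta+1-p}+\frac1{\beta^2}.
\]
If $\beta=d^{-1/2}$, then $p=1$ needs on the order of $d^{3/2}$ points in the worst case, while every $p\le0.9$ needs only on the order of $d$. The transition takes place at $1-p\asymp\beta$.

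With outliers, small exponents help further, since $\alpha_0$ enters \eqref{Nstar} only through $p^2\alpha_0$. As $p\to0$, the order of $N^*$ becomes $d/\alpha_1+\alpha_1/\beta^2$. This is what is needed to see $d$ points on $L_1^*$ and to see more points there than on its competitors together.

\subsection{Additional Results and Structure of the Paper}

In \S\ref{more} we state a stable triangle inequality for the expected energy, two upper bounds on the fluctuations of the energy, and a lower bound on overfitting. They are proved in \S\ref{proofs} and then combined to give the main theorems. Open problems appear in \S\ref{disc}, and two auxiliary lemmata are proved in the appendix.

\section{Additional Theory}\label{more}

\subsection{Preliminary Notation}

Put
\[
q=1-p,\qquad \eps=\beta_p/\alpha_1,\qquad k=\min(d,D-d),\qquad r=\sqrt{(D-d)/D}.
\]
We will often use
\begin{equation}\label{easy}
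q<\eps<2,\quad \eps^q\asymp1,\quad r^2\le k/d\le2r^2,\quad
\delta\le\min(1,\sqrt2\,r),\quad v\le w,\quad \sum_{i\ge1}\alpha_i\le2\alpha_1 .
\end{equation}
The second relation holds because $q^q\ge1/2$. Define
\[
f_L(\bx)=|Q_L\bx|^p,\qquad
\Gamma(L)=\E_\mu(f_L-f_{L_1^*}),\qquad
Z(L)=e_{\ell_p}(\X,L)-N\E_\mu f_L .
\]
Then
\begin{equation}\label{split}
e_{\ell_p}(\X,L)-e_{\ell_p}(\X,L_1^*)=N\Gamma(L)+Z(L)-Z(L_1^*).
\end{equation}
Let $\rho(L,M)$ be the mean of $f_M$ over the unit sphere of $L$. It depends only on the principal angles, so it is symmetric. Since $\E_{\mu_0}f_L$ does not depend on $L$,
\begin{equation}\label{Gamma}
\Gamma(L)=\beta\rho(L_1^*,L)+\sum_{i\ge2}\alpha_i\big[\rho(L_1^*,L)+\rho(L,L_i^*)-\rho(L_1^*,L_i^*)\big].
\end{equation}
We write $[F,M]$ for a shortest geodesic from $F$ to $M$; see \S\ref{geod}. None of the results of this section requires the $L_i^*$ to be distinct.

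\subsection{A Stable Triangle Inequality}

The decomposition \eqref{Gamma} and the nonnegativity of its brackets are from \cite{LZ}. We need to know when a bracket can be small.

\begin{proposition}\label{tri}
We have $c\delta^p\le\rho\le\delta^p$. For $F,L,M\in\G$, let $m=\min\{\delta(F,L),\delta(L,M)\}$ and $h=\delta(L,[F,M])\le m$. Then
\begin{align}
\rho(F,L)+\rho(L,M)-\rho(F,M)&\gtrsim\delta(F,L)^p+\delta(L,M)^p-\delta(F,M)^p\label{tri1}\\
&\gtrsim m^p\,(q+h^2/m^2),\label{tri2}
\end{align}
where the last expression is $0$ if $m=0$.
\end{proposition}

\subsection{Fluctuations of the Energy}

The parameter $v$ controls the fluctuations for one pair of subspaces and along one geodesic. The larger parameter $w$ controls them over all of $\G$.

\begin{proposition}\label{line}
Let $F\ne M$ belong to $\G$.
\begin{enumerate}
\item[(a)] $\E_\mu(f_F-f_M)^2\lesssim v\,\delta(F,M)^{2p}$.
\item[(b)] If $p\ge0.9$, then
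$\displaystyle\E\sup_{L\in[F,M],\,L\ne F}\frac{|Z(L)-Z(F)|}{\delta(L,F)^p}\lesssim\sqrt{Nv}$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{holder}
Let $W=\sup_{L\ne M}|Z(L)-Z(M)|/\delta(L,M)^p$. If $N\alpha_1\ge d$, then $\|W\|_2\lesssim\sqrt{Nw}$.
\end{proposition}

\subsection{Overfitting of Uniform Points}

A small rotation, chosen after seeing the data, lowers the energy of uniform points.

\begin{proposition}\label{gain}
There are absolute constants $C_0$ and $\tau_0\in(0,1]$ with the following property. Let $n\ge C_0D$, $0<\tau\le\tau_0$ and $L_0\in\G$. On a suitable probability space there are independent $\by_1,\dots,\by_n\sim\mu_0$ and a random $\hat L\in\G$, whose principal angles with $L_0$ are at most $\tau$, such that
\[
\E f_{\hat L}(\by_i)\le\E_{\mu_0}f_{L_0}-c\,p\,\tau\,r^p\frac{d}{\sqrt{nD}},\qquad i=1,\dots,n .
\]
\end{proposition}

\section{Verification of Theory}\label{proofs}

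\subsection{Preliminaries}

\subsubsection{Geodesics}\label{geod}

Given two subspaces, there are orthonormal vectors $\bv_j$ in the first and $\bu_j$ orthogonal to it, one pair for each nonzero principal angle, such that rotating each plane $\mathrm{span}(\bv_j,\bu_j)$ by $\theta_j$ maps the first subspace to the second \cite[\S3.2.1]{LZ}. Rotating by $t\theta_j$, $0\le t\le1$, gives vectors $\bv_j(t),\bu_j(t)$ and a shortest geodesic $L(t)$, contained in the sum of its endpoints. For $P_t=P_{L(t)}$,
\[
\dot P_t=\sum_j\theta_j\big(\bu_j(t)\bv_j(t)^T+\bv_j(t)\bu_j(t)^T\big),\qquad
\ddot P_t=2\sum_j\theta_j^2\big(\bu_j(t)\bu_j(t)^T-\bv_j(t)\bv_j(t)^T\big).
\]
Both matrices have trace zero. Put $Q_t=I-P_t$. For every $\by$, the function $|Q_t\by|^2$ is analytic in $t$, so $f_t(\by)=f_{L(t)}(\by)$ is absolutely continuous. Where $Q_t\by\ne0$,
\begin{equation}\label{der}
\dot f_t(\by)=-\tfrac p2\,|Q_t\by|^{p-2}\ip{\by}{\dot P_t\by}.
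\end{equation}
We also record the bound
\begin{equation}\label{env}
|f_L(\by)-f_M(\by)|\le|(P_L-P_M)\by|^p\le\sqrt{2d}\,\delta(L,M)^p\qquad(|\by|=1).
\end{equation}

\subsubsection{Standard Facts}

Below, $\bg$ is a standard Gaussian vector and $\xi_1,\xi_2,\dots$ are independent uniform signs. We call a random vector $\bz$ \emph{subgaussian} if $\E\exp(\ip\bu\bz^2/4)\le2$ for all unit $\bu$. Besides symmetrization, the Paley--Zygmund inequality and the Efron--Stein inequality, we use the following facts.

\begin{enumerate}
\item[(F1)] A polynomial $X$ of degree at most $4$ in $\bg$ satisfies $\|X\|_4\lesssim\|X\|_2$ \cite{Jan}, and hence $\Pr(|X|\ge\|X\|_2/2)\ge c$. For a matrix $A\ne0$, $\Pr(|A\bg|\le s\|A\|_F)\le Cs$; this follows from $\E e^{-\lambda|A\bg|^2}\le(1+2\lambda\|A\|_F^2)^{-1/2}$.

\item[(F2)] Let $\by$ be uniform on $\mathbb S^{m-1}$. Then $\sqrt m\,\by$ is subgaussian, and $\||A\by|\|_8\lesssim\|A\|_F/\sqrt m$. For symmetric $H$ of trace zero, $\E\ip\by{H\by}^2=2\|H\|_F^2/(m(m+2))$. If $\dim F=l$, then $\Pr(|P_F\by|\le s\sqrt{l/m})\le(Cs)^l$ \cite[Lemma 2.2]{DG}.

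\item[(F3)] For $n\ge m$ i.i.d.\ subgaussian vectors in $\R^m$, the $L^2$ norm of $\|\frac1n\sum\bz_i\bz_i^T-\E\bz_1\bz_1^T\|$ is at most $C\sqrt{m/n}$. The norm of an $m\times d$ standard Gaussian matrix exceeds $\sqrt m+\sqrt d+t$ with probability at most $2e^{-t^2/2}$ \cite{Ver}.

\item[(F4)] Let a class $\mathcal F$ have envelope $F$ and covering numbers at most $(C/\eta)^V$ at radius $\eta\|F\|_{L^2(\nu)}$ in $L^2(\nu)$, for all finitely supported probability measures $\nu$ and $0<\eta\le1$, where $V\ge1$. For i.i.d.\ points,
\[
\E\sup_{f\in\mathcal F}\Big|\sum_{i\le n}\xi_if(\bx_i)\Big|\lesssim\sqrt{nV}\,\|F\|_2 .
\]
If $F=1$ and $\sup\E f^2\le\sigma^2\le1$, the left side is also $\lesssim\sigma\sqrt{nV\log(e/\sigma)}+V\log(e/\sigma)$ \cite[Corollary 5.1]{CCK}. Indicators of a class of VC dimension $O(m)$ qualify with $V=O(m)$ \cite[Theorem 2.6.4]{VW}. Sets defined by a Boolean formula in $O(1)$ polynomial inequalities of degree $O(1)$ with $O(m)$ real parameters have VC dimension $O(m)$ \cite{GJ}.

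\item[(F5)] If all $f\in\mathcal F$ satisfy $|f|\le b$ and $\E f^2\le\sigma^2$, and $T=\sup_f|\sum_{i\le n}(f(\bx_i)-\E f)|$, then
$\Pr\big(T>2\E T+C\sigma\sqrt{nt}+Cbt\big)\le e^{-t}$ for $t>0$ \cite{Bou}.
\end{enumerate}

\subsubsection{Auxiliary Lemmata}

Let $\psi(t)=|t+1|^p-|t|^p$. Then $|\psi|\le1$ and
\begin{equation}\label{psi}
\psi(t)\le p\big(1+\log_+(1/|t|)\big).
\end{equation}
Indeed, $\psi(t)\le p$ for $t\ge1$. For $0<t<1$ use $2^p-1\le p$ and $1-t^p\le p\log(1/t)$. For $t<0$ use $\psi(t)\le\psi(|t|)$.

In the next two lemmata, $\bz_1,\dots,\bz_n$ are i.i.d.\ subgaussian vectors in $\R^m$, and $\kappa=n/m\ge1$. The proofs are in the appendix.

\begin{lemma}\label{VC}
Let $\mathcal A$ be a class of sets of VC dimension $O(m)$, each of probability at most $s$. For $0<\gamma\le2$,
\[
\E\sup_{A\in\mathcal A,\,|\bu|=1}\Big|\sum_i\xi_i1_A(\bz_i)|\ip\bu{\bz_i}|^\gamma\Big|\lesssim m\sqrt\kappa\,(s+1/\kappa)^{1/4}.
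\]
Moreover, $\Lambda=\max_{|S|\le m}\|\frac1m\sum_{i\in S}\bz_i\bz_i^T\|$ satisfies $\|\Lambda\|_2\lesssim\log(e\kappa)$ and $\|\Lambda^{p/2}\|_2\lesssim1+p\sqrt\kappa$.
\end{lemma}

\begin{lemma}\label{hyp}
For $\mathcal V\subset\R^m$ let
\[
H(\mathcal V)=\sup_{\bv\ne\bv'\in\mathcal V}|\bv-\bv'|^{-p}\Big|\sum_i\xi_i\big(|\ip{\bv'}{\bz_i}|^p-|\ip\bv{\bz_i}|^p\big)\Big| .
\]
Then $\E H(\R^m)\lesssim m\sqrt\kappa$. If the $\bz_i$ are uniform on $\sqrt m\,\mathbb S^{m-1}$, then $\E H(\mathbb S^{m-1})\lesssim m(1+p\sqrt\kappa)$.
\end{lemma}

\subsection{Proof of Proposition \ref{tri}: Comparison with a Euclidean Triangle}

Let $\Phi(A)=\E|A\bg|^p$. It depends only on the singular values of $A$, so $\Phi(A)=\Phi(A^T)$. By (F1) and Jensen's inequality, $\Phi(A)\asymp\|A\|_F^p$. We have
\[
\rho(L,M)=\Phi(Q_MP_L)/\Phi(I_d),\qquad \|Q_MP_L\|_F=\sqrt d\,\delta(L,M).
\]
Thus $\rho\gtrsim\delta^p$. The bound $\rho\le\delta^p$ is Jensen's inequality on the unit sphere of $L$.

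\paragraph{Step 1: Projections.} For an orthogonal projector $Q$,
\begin{equation}\label{proj}
\Phi(A)-\Phi(QA)\gtrsim\|A\|_F^p-\|QA\|_F^p .
\end{equation}
To see this, put $x=\|QA\|_F^2$, $y=\|(I-Q)A\|_F^2$ and $\varphi(x,y)=(x+y)^{p/2}-x^{p/2}$. With probability at least $1/2$ we have $|QA\bg|^2\le4x$ and $|(I-Q)A\bg|^2\ge4cy$. The nonnegative function $\varphi$ decreases in $x$, and is increasing and concave in $y$. Hence on this event $|A\bg|^p-|QA\bg|^p\ge\varphi(4x,4cy)\ge c\varphi(x,y)$. Off this event the difference is nonnegative.

\paragraph{Step 2: Sums.} We claim that
\begin{equation}\label{sum}
\Phi(A)+\Phi(B)-\Phi(A+B)\gtrsim\|A\|_F^p+\|B\|_F^p-\|A+B\|_F^p .
\end{equation}
Assume $A,B\ne0$. In any Euclidean space write $|\bx|^p+|\by|^p-|\bx+\by|^p=\varphi_1+\varphi_2$, where
\[
\varphi_1=|\bx|^p+|\by|^p-(|\bx|+|\by|)^p\ge0,\qquad
\varphi_2=(|\bx|+|\by|)^p-|\bx+\by|^p\ge0 .
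\]
We apply this both to vectors and to matrices with the Frobenius inner product. The function $\varphi_1$ is homogeneous and nondecreasing in both norms, so (F1) gives $\E\varphi_1(A\bg,B\bg)\gtrsim\varphi_1(A,B)$. If $p\le1/2$ this suffices, since then $\varphi_1\ge\frac12\min(|\bx|,|\by|)^p\ge\frac14(\varphi_1+\varphi_2)$.

If $p>1/2$, then $\varphi_2\asymp(|\bx|+|\by|)^{p-2}X(\bx,\by)$, where $X(\bx,\by)=|\bx||\by|-\ip\bx\by$. By Markov's inequality for $|A\bg|$ and $|B\bg|$, it is enough to show that
\begin{equation}\label{anti}
X(A\bg,B\bg)\ge cX(A,B)\quad\text{with probability at least }c .
\end{equation}
We may first transpose both matrices, because this leaves \eqref{sum} unchanged. In \eqref{anti} we may assume $\|A\|_F=\|B\|_F=1$.

If $\ip AB\le0$, then $\E X(A\bg,B\bg)\ge\E|A\bg||B\bg|\ge c$, and the second moment is bounded. The Paley--Zygmund inequality gives \eqref{anti}.

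If $\ip AB>0$, consider the polynomial $\Omega=|A\bg|^2|B\bg|^2-\ip{A\bg}{B\bg}^2\ge0$. The Gaussian fourth moment formula gives
\begin{align*}
\E\Omega&=1-\ip AB^2+2\|AB^T\|_F^2-\|A^TB\|_F^2-\tr\big((A^TB)^2\big)\\
&\ge1-\ip AB^2+2\big(\|AB^T\|_F^2-\|A^TB\|_F^2\big).
\end{align*}
Transposition reverses the sign of the last term, so we may assume $\E\Omega\ge1-\ip AB^2\ge X(A,B)$. Since $X(A\bg,B\bg)\ge\Omega/(2|A\bg||B\bg|)$, (F1) and Markov's inequality give \eqref{anti}.

Now apply \eqref{sum} to $A=Q_MQ_LP_F$ and $B=Q_MP_LP_F$, whose sum is $Q_MP_F$. Add \eqref{proj} for the pair $(Q_LP_F,A)$ and its transposed form for the pair $(Q_MP_L,B)$. Dividing by $\Phi(I_d)\asymp d^{p/2}$ gives \eqref{tri1}.

\paragraph{Step 3: From the chord to the geodesic.} Let $a=\delta(F,L)$, $b=\delta(L,M)$ and $s=\delta(F,M)$. By symmetry assume $m=a\le b$. If $s\le b$, then $a^p+b^p-s^p\ge m^p$, and \eqref{tri2} follows.

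Otherwise put $e=a+b-s\in[0,m)$. By concavity, $s^p-b^p\le pm^{p-1}(m-e)$, so
\[
a^p+b^p-s^p\ge m^p(q+pe/m)\ge\tfrac12m^p(q+e/m).
\]
View $P_F,P_L,P_M$ as a triangle in the Euclidean norm $\|\cdot\|_F/\sqrt{2d}$. Since $s$ is its longest side, the altitude from $P_L$ has its foot at some $\bar P=(1-t)P_F+tP_M$ with $0\le t\le1$. Its length $h_0$ satisfies $s=\sqrt{a^2-h_0^2}+\sqrt{b^2-h_0^2}$, whence $e\ge h_0^2/(2m)$.

It remains to show that $h\lesssim h_0$. Let $P_t$ parametrize $[F,M]$. The error bound for linear interpolation and the identity $\bar P-\bar P^2=t(1-t)(P_F-P_M)^2$ give
\[
\|P_t-\bar P\|_F\le t(1-t)\Big(2\sum_j\theta_j^4\Big)^{1/2}\lesssim\|\bar P-\bar P^2\|_F\le3\|\bar P-P_L\|_F ,
\]
where the last step uses $P_L^2=P_L$. Thus $h\le\delta(L,L(t))\lesssim h_0$. \qed

\subsection{Proof of Proposition \ref{line}: Estimates along One Geodesic}

Let $L(t)$ run from $F$ to $M$, and put
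\[
\delta=\delta(F,M),\qquad \zeta_t=|Q_t\by|,\qquad \sigma=pr^{p-2}|\theta|/D .
\]
Since $|\theta|\lesssim\sqrt d\,\delta$ and $\delta\lesssim r$,
\begin{equation}\label{sigma}
\sigma^2\lesssim\frac{p^2d}{D(D-d)}\,\delta^{2p}.
\end{equation}

\subsubsection{Part (a)}

For $i\ge1$ we have $\E_{\mu_i}|(P_F-P_M)\bx|^2\le2\delta^2$. By \eqref{env}, these components contribute at most $4\alpha_1\delta^{2p}$.

Now let $\by\sim\mu_0$. Write $\by=|P_t\by|\,\ba+\zeta_t\bb$, where $\ba,\bb$ are uniform on the unit spheres of $L(t)$ and $L(t)^\perp$, and $\ba,\bb,\zeta_t$ are independent. By \eqref{der},
\[
|\dot f_t(\by)|=p\,\zeta_t^{-q}\,|P_t\by|\,\Big|\sum_j\theta_j\ip\ba{\bv_j(t)}\ip\bb{\bu_j(t)}\Big| .
\]
By (F2), the sum has $L^4$ norm $\lesssim|\theta|/\sqrt{d(D-d)}$, and $\||P_t\by|\|_8\lesssim\sqrt{d/D}$. If $p\ge0.9$ or $D-d\ge10$, the last part of (F2) gives $\|\zeta_t^{-q}\|_8\lesssim r^{-q}$. In these cases
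\begin{equation}\label{L4}
\|\dot f_t(\by)\|_4\lesssim\sigma ,
\end{equation}
and (a) follows by integrating in $t$ and using \eqref{sigma}.

If $D-d<10$, then $d/(D(D-d))\asymp1$. By \eqref{psi} and $|\zeta_0-\zeta_1|\le\max(\zeta_0,\zeta_1)$,
\[
|f_F(\by)-f_M(\by)|\le p\,|(P_F-P_M)\by|^p\big(1+|\log(\zeta_0/\zeta_1)|\big).
\]
By (F2), $\|\log(\zeta_t/r)\|_4\lesssim1$ and $\||(P_F-P_M)\by|\|_4\lesssim\delta$. So the right side has $L^2$ norm $\lesssim p\delta^p$, as required.

\subsubsection{Part (b)}

Concavity of the sine gives $\delta(L(t),F)\ge t\delta$. Put $g_t=(f_t-f_0)/t^p$. After symmetrizing and conditioning on which points are outliers, it suffices to bound
\[
\E\sup_{0<t\le1}\Big|\sum_{i\le n}\xi_ig_t(\bx_i)\Big|
\]
by $C\sqrt n\,\sigma$ for outliers, and by $C\sqrt n\,\delta^p$ for points from a mixture of $\mu_1,\dots,\mu_K$.

\paragraph{Outliers.} Let $R(t)=\sum_i\xi_if_t(\bx_i)$. Then
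\[
t^{-p}|R(t)-R(0)|\le|\dot R(0)|+\int_0^1|\dot R(s)-\dot R(0)|\,\frac{ds}s .
\]
In view of \eqref{L4}, it is enough to prove $\|\dot f_s-\dot f_0\|_2\lesssim\sigma s^{1/40}$.

Write $\dot f_s=-\frac\sigma2X_s^{p/2-1}Y_s$, with $X_s=\zeta_s^2/r^2$ and $Y_s=D\ip\by{\dot P_s\by}/|\theta|$. By (F2) and $|\theta|\lesssim\sqrt{D-d}$,
\[
\|Y_0\|_2\lesssim1,\qquad \|X_s-X_0\|_2+\|Y_s-Y_0\|_2\lesssim s,\qquad \Pr(X_s\le u)\lesssim\sqrt u .
\]
Hence, outside an event of probability $Cs^{1/10}$,
\[
X_0,X_s\ge s^{1/5},\qquad |Y_0|\le s^{-1/5},\qquad |X_s-X_0|,\ |Y_s-Y_0|\le s^{4/5}.
\]
These inequalities imply $|\dot f_s-\dot f_0|\le\sigma s^{1/5}$. By \eqref{L4} and the Cauchy--Schwarz inequality, the exceptional event contributes at most $C\sigma s^{1/40}$ to the $L^2$ norm.

\paragraph{Points on the subspaces.} The quantity $A(\bx)=|\dot P_t\bx|$ does not depend on $t$, and $|\ddot P_t\bx|\le\pi A(\bx)$. Also $\E_{\mu_i}A^2\le2|\theta|^2/d\lesssim\delta^2$ for $i\ge1$. So $A^p$ is an envelope of $\{g_t\}$ with $L^2$ norm $\lesssim\delta^p$. By (F4), it suffices to show that the covering numbers at relative radius $\eta$ are $O(\eta^{-4})$.

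Let $t_0=c\eta^2$. For $t,t'\ge t_0$ we have $|g_t-g_{t'}|\le2A^p(|t-t'|/t_0)^p$, so $O(\eta^{-4})$ balls cover this range.

For $t\le t_0$, Taylor's formula gives $|g_t-\tilde g_t|\le2t_0^pA^p$, where
\[
\tilde g_t(\bx)=t^{-p}\big(|Q_0\bx-t\dot P_0\bx|^p-|Q_0\bx|^p\big).
\]
We claim that $t\mapsto\tilde g_t(\bx)$ has total variation $\lesssim A(\bx)^p$. Unless it is constant, it equals $A^p\chi(s)$, where $s=|Q_0\bx|/(tA)$ and $\chi(s)=(s^2+2bs+1)^{p/2}-s^p$ for some $|b|\le1$. Here $|\chi|\le1$, and $\chi$ decreases where $s+b<0$. Where $s+b>0$, the sign of $\chi'$ is that of
\[
\log(s+b)+(p/2-1)\log(s^2+2bs+1)+q\log s .
\]
The derivative of this expression is rational, with numerator of degree at most $3$. So $\chi$ has a bounded number of monotone pieces, which proves the claim.

For any $\nu$, the curve $t\mapsto\tilde g_t$ therefore has length $\lesssim\int A^{2p}d\nu$ in $L^1(A^pd\nu)$. Since $\int(\tilde g_t-\tilde g_{t'})^2d\nu\le2\int|\tilde g_t-\tilde g_{t'}|A^pd\nu$, it is covered by $O(\eta^{-2})$ balls of relative radius $\eta/2$. \qed

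\subsection{Proof of Proposition \ref{holder}: Reduction to Linear Forms}

For i.i.d.\ points $\bx_1,\dots,\bx_n$ put $R(L)=\sum_i\xi_if_L(\bx_i)$ and
\[
[R]=\sup_{L\ne M}|R(L)-R(M)|/\delta(L,M)^p .
\]
We will prove
\begin{align}
\E[R]&\lesssim\sqrt{dn}+d&&\text{for any mixture $\nu$ of }\mu_1,\dots,\mu_K,\label{Rin}\\
\E[R]&\lesssim pd\sqrt{n/D}+d&&\text{for }\mu_0.\label{Rout}
\end{align}
Symmetrization, conditioning on which points are outliers, and Jensen's inequality then give $\E W\lesssim\sqrt{Nw}+d\lesssim\sqrt{Nw}$. By (F5), \eqref{env} and Proposition \ref{line}(a),
\[
\|W\|_2\lesssim\E W+\sqrt{Nv}+\sqrt d\lesssim\sqrt{Nw},
\]
which is the proposition. Since $\E[R]$ is nondecreasing in $n$, we may assume $n\ge3d$ in \eqref{Rin} and $n\ge D$ in \eqref{Rout}.

\subsubsection{Proof of \eqref{Rin}}

Let $G$ be a $3d\times D$ standard Gaussian matrix. The vector $GQ_L\bx$ is independent of the subspace $GL$, so $|Q_{GL}G\bx|$ is distributed as $|Q_L\bx|$ times the norm of a standard Gaussian vector in $\R^{2d}$. Hence
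\begin{equation}\label{rep}
f_L(\bx)=c_*\,\E_{G,\bg}|\ip{Q_{GL}\bg}{G\bx}|^p,\qquad c_*\lesssim d^{-p/2},
\end{equation}
where $c_*$ does not depend on $L$ or $\bx$.

Next we show that
\begin{equation}\label{GL}
\E_G\|P_{GL}-P_{GM}\|_F^2\le4|\theta|^2\lesssim d\,\delta(L,M)^2 .
\end{equation}
Let $U_t$ be the rotating orthonormal basis of the geodesic from $L$ to $M$, and let $B=GU_t$. The columns $\theta_jG\bu_j(t)$ of $\dot B$ are independent of $B$ and of each other. The mean of the inverse Wishart matrix is $\E(B^TB)^{-1}=I/(2d-1)$. Therefore
\[
\E\Big\|\frac d{dt}P_{GL(t)}\Big\|_F^2=2\,\E\big\|Q_{GL(t)}\dot B(B^TB)^{-1/2}\big\|_F^2=\frac{4d}{2d-1}|\theta|^2\le4|\theta|^2 .
\]
Minkowski's inequality gives \eqref{GL}.

Let $H_G$ be the quantity $H(\R^{3d})$ of Lemma \ref{hyp} for the points $G\bx_i$. By \eqref{rep},
\[
|R(L)-R(M)|\le c_*\E_G\big[H_G\|P_{GL}-P_{GM}\|_F^p\big].
\]
The Cauchy--Schwarz inequality and \eqref{GL} yield $[R]\lesssim(\E_GH_G^2)^{1/2}$. It remains to prove $\E H_G^2\lesssim dn$.

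Let $\Psi(G)=\sup_{|\bu|=1}\E_\nu\exp(c\ip\bu{G\bx}^2)\ge1$, and let $x$ be a coordinate of a uniform point of $\mathbb S^{d-1}$. Then $\Psi(G)$ is at most a weighted average over $i$ of $\E_x\exp(c\|GP_{L_i^*}\|^2x^2)$. Moreover,
\[
\|GP_{L_i^*}\|^2x^2\le18dx^2+2\big(\|GP_{L_i^*}\|-3\sqrt d\big)_+^2 .
\]
So (F2) and (F3) give $\E\Psi(G)\lesssim1$ if $c$ is small. Given $G$, the vector $G\bx/\sqrt{C\Psi(G)}$ is subgaussian, by Jensen's inequality and $\Psi^{1/\Psi}\le2$. Lemma \ref{hyp} now gives $(\E[H_G\mid G])^2\lesssim\Psi(G)\,dn$.

Finally, $H_G$ is a seminorm of a sum of independent terms, the $i$th of which has seminorm at most $|G\bx_i|^p$. The Efron--Stein inequality gives $\mathrm{Var}(H_G\mid G)\lesssim n\E_\nu|G\bx|^{2p}$. Averaging both bounds over $G$ proves \eqref{Rin}.

\subsubsection{Proof of \eqref{Rout} when $D\le100d$}

Let $\bv$ be uniform on the unit sphere of $L^\perp$. Then $f_L(\bx)=c_*\E_\bv|\ip\bv{\sqrt D\bx}|^p$, now with $c_*\lesssim r^p$. Let $O$ be the rotation of \S\ref{geod} that maps $L$ to $M$. The vector $O\bv$ is uniform on the unit sphere of $M^\perp$, and $\E|\bv-O\bv|^2\le|\theta|^2/(D-d)$. With $\bz_i=\sqrt D\bx_i$, we get
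\[
|R(L)-R(M)|\lesssim H(\mathbb S^{D-1})\,(|\theta|^2/D)^{p/2}\lesssim H(\mathbb S^{D-1})\,\delta(L,M)^p .
\]
Lemma \ref{hyp} gives \eqref{Rout}.

\subsubsection{Proof of \eqref{Rout} when $D>100d$}

Put $\kappa=n/D$, $\bz_i=\sqrt D\bx_i$ and $s_0=c_0\kappa^{-1/20}$, where $c_0$ is a small absolute constant. Let $\Lambda$ be as in Lemma \ref{VC} with $m=D$.

\paragraph{Step 1: Few points lie near any subspace.} Let $J$ be the largest number of data points within distance $s_0$ of a $2d$-dimensional subspace. Orthonormal $2d$-frames have an $s_0$-net in operator norm of size $(3/s_0)^{2dD}$. Passing to the net replaces $s_0$ by $2s_0$. By (F2), a given point is within $2s_0$ of a given subspace with probability at most $(Cs_0)^{0.9D}$. With $\lambda=\frac D2\log(1/s_0)$,
\[
\E e^{\lambda J}\le(3/s_0)^{2dD}\exp\big(\kappa DC^Ds_0^{0.4D}\big)\le e\,(3/s_0)^{2dD}\le e^{C\lambda d}.
\]
Here we used $D>100$ and the smallness of $c_0$. Thus $\|J\|_2\lesssim d$.

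\paragraph{Step 2: A truncated weight.} Let $F$ be a uniformly random $12$-dimensional subspace of $L^\perp$. Then $\sqrt D|P_F\bx|$ is distributed as $|Q_L\bx|\,\chi$, where the law of $\chi$ depends only on $D$ and $d$. We have $\E\chi^2\le24$, and $\E\chi^{-10}\lesssim1$ by (F2). Define
\[
\omega_L(\bx)=\frac{\E_F\min\{(\sqrt D|P_F\bx|)^{p-2},\,\kappa^{1/4}\}}{\E\chi^{p-2}} .
\]
The denominator is at least $1/24$. Using $(x-b)_+\le x^5/b^4$, we obtain
\begin{equation}\label{omega}
0\le\omega_L\lesssim\kappa^{1/4},\qquad
0\le|Q_L\bx|^{p-2}-\omega_L(\bx)\lesssim s_0^{-10}\kappa^{-1}\lesssim\kappa^{-1/2}\quad\text{if }|Q_L\bx|\ge s_0 .
\end{equation}
Let $Y=\sup_L\|\sum_i\xi_i\omega_L(\bx_i)\bx_i\bx_i^T\|$. Write the minimum in $\omega_L$ as the integral over $0<\tau<\kappa^{1/4}$ of the indicator of $\{|P_F\bz|^{p-2}>\tau\}$. As $F$ ranges over all $12$-dimensional subspaces, these sets have VC dimension $O(D)$ and probability $\lesssim\min(1,\tau^{-6})$. Lemma \ref{VC} with $\gamma=2$ gives
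\[
\E Y\lesssim\sqrt\kappa\int_0^{\kappa^{1/4}}\big(\min(1,\tau^{-3/2})+\kappa^{-1/4}\big)\,d\tau\lesssim\sqrt\kappa .
\]

\paragraph{Step 3: Conclusion.} Fix $L,M$, put $\delta=\delta(L,M)$, and let $S$ index the points within $s_0$ of $L+M$. Then $|S|\le J$. Split $S$ into at most $1+J/d$ groups of size at most $d$. On each group $\sum|(P_L-P_M)\bx_i|^2\le2d\delta^2\Lambda$. By \eqref{env} and H\"older's inequality,
\[
\sum_{i\in S}|f_L(\bx_i)-f_M(\bx_i)|\le2(J+d)\Lambda^{p/2}\delta^p .
\]
The other points stay at distance at least $s_0$ from every subspace of $[L,M]$. For them we integrate \eqref{der}. We have $\|\dot P_t\|_*\le\pi d\delta$, and by \eqref{omega},
\[
\Big\|\sum_{i\notin S}\xi_i|Q_t\bx_i|^{p-2}\bx_i\bx_i^T\Big\|\lesssim Y':=Y+\kappa^{1/4}(1+J/D)\Lambda+\kappa^{-1/2}\Big\|\sum_{i\le n}\bx_i\bx_i^T\Big\| .
\]
Since $\delta\le\delta^p$, this shows that $[R]\lesssim(J+d)\Lambda^{p/2}+pdY'$. Steps 1 and 2, Lemma \ref{VC} and (F3) give $\E(J+d)\Lambda^{p/2}\lesssim d(1+p\sqrt\kappa)$ and $\E Y'\lesssim\sqrt\kappa$. This proves \eqref{Rout}. \qed

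\subsection{Proof of Proposition \ref{gain}: Conditioning on the Sample Covariance}

Let $\by_i=\bg_i/|\bg_i|$, where $\bg_1,\dots,\bg_n$ are independent standard Gaussian vectors. Put $\Sigma=\frac1n\sum\bg_i\bg_i^T$ and $\eta=\sqrt{D/n}$. Given $\Sigma$, the matrix with rows $\bg_i^T$ is $\sqrt n\,O\Sigma^{1/2}$, where $O$ is a uniformly distributed $n\times D$ matrix with orthonormal columns. Each row of $O$ is spherically symmetric. So, given $\Sigma$, each $\by_i$ is distributed as $\bz/|\bz|$ with $\bz\sim N(0,\Sigma)$. We will choose $\hat L$ as a function of $\Sigma$.

We have $\E\|Q_{L_0}\Sigma P_{L_0}\|_F^2=d(D-d)/n\ge k\eta^2/2$. By (F1), (F3) and $\|A\|_*\ge\|A\|_F^2/\|A\|$, the event
\[
\|\Sigma-I\|\le C\eta,\qquad \|Q_{L_0}\Sigma P_{L_0}\|_*\ge ck\eta
\]
has probability at least $c$. Off this event let $\hat L=L_0$. On it, take singular vectors $\bv_j\in L_0$ and $\bu_j\in L_0^\perp$, $j\le k$, of $Q_{L_0}\Sigma P_{L_0}$. Let $L(t)$ be obtained by rotating every $\bv_j$ towards $\bu_j$ by the angle $t$, and let $\hat L=L(\tau)$.

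Put $B=I-\Sigma^{-1}=\Sigma-I+O(\eta^2)$. If $C_0$ is large and $\tau_0$ is small, then $\Sigma\preceq2I$, $\|B\|\le C\eta\le1/2$, and
\begin{equation}\label{corr}
\sum_j\bu_j(t)^TB\bv_j(t)\ge ck\eta\qquad(0\le t\le\tau).
\end{equation}
By \eqref{der} and the identity $x^{-a}=\int_0^\infty e^{-sx}s^{a-1}ds\big/\int_0^\infty e^{-s}s^{a-1}ds$,
\[
-\E[\dot f_t(\by_i)\mid\Sigma]=p\iint\sum_j\E\Big[\ip{\bu_j(t)}\bz\ip{\bv_j(t)}\bz\,e^{-s|Q_t\bz|^2-s'|\bz|^2}\Big]d\nu(s,s').
\]
Here $d\nu=\pi^{-1}\sin(\pi p/2)\,s^{-p/2}(s')^{p/2-1}ds\,ds'$ on $(0,\infty)^2$. Fubini's theorem applies because $(|Q_t\bz|/|\bz|)^{p-1}$ is integrable, uniformly in $t$.

Let $J(s,s')=\E e^{-s|Q_t\bz|^2-s'|\bz|^2}$ and $\Delta=(1+2s')I+2sQ_t$. The $j$th expectation above is $J\,\bu_j(t)^T(\Delta-B)^{-1}\bv_j(t)$. Expand
\[
(\Delta-B)^{-1}=\Delta^{-1}+\Delta^{-1}\big(B+B(\Delta-B)^{-1}B\big)\Delta^{-1}.
\]
The vectors $\bu_j(t),\bv_j(t)$ are orthogonal eigenvectors of $\Delta$, and $\|(\Delta-B)^{-1}\|\le2$. Hence this expectation equals
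\[
J(s,s')\,\frac{\bu_j(t)^TB\bv_j(t)+O(\eta^2)}{(1+2s')(1+2s+2s')} .
\]
By \eqref{corr}, the numerators sum to at least $ck\eta$ when $C_0$ is large, so the integrand is positive everywhere.

On the rectangle $s\le1/(D-d)$, $s'\le1/D$, the denominator is bounded, and $J\ge e^{-4}$ by Jensen's inequality. The rectangle has $\nu$-measure $\asymp r^p/(D-d)$. Therefore
\[
-\E[\dot f_t(\by_i)\mid\Sigma]\gtrsim\frac{pk\eta r^p}{D-d}\ge\frac{pr^pd}{\sqrt{nD}} .
\]
Integrate over $0\le t\le\tau$ and average over $\Sigma$. \qed

\subsection{Proof of Theorem \ref{main}: From Geodesics to the Whole Grassmannian}

The idea is that $\Gamma(L)$ can be small only near the geodesics that join $L_1^*$ to its competitors, and there the fluctuations are governed by $v$ rather than $w$.

Let $\pi_1=\beta/\alpha_1$ and $\pi_i=\alpha_i/\alpha_1$ for $i\ge2$. These numbers sum to one. Let $\gamma_1=\{L_1^*\}$. For $i\ge2$ let $\gamma_i=[L_1^*,L_i^*]$ if $p\ge0.9$, and $\gamma_i=\{L_1^*,L_i^*\}$ if $p<0.9$. For $L\ne L_1^*$ put
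\[
a=\delta(L,L_1^*),\qquad m_i=\min\{a,\delta(L,L_i^*)\},\qquad h_i=\delta(L,\gamma_i)\le m_i .
\]

\paragraph{Step 1: The expected energy.} By Proposition \ref{tri}, the $i$th bracket in \eqref{Gamma} is $\gtrsim m_i^p(q+h_i^2/m_i^2)$. For $p<0.9$ this remains true with the present $h_i$, because $q>0.1$. Also $\beta\sum_i\pi_im_i^p\le\beta a^p$ and $\alpha_1\pi_1m_1^p(q+1)\le2\beta a^p$. Since $\alpha_1\eps=\beta+q\alpha_1$, we obtain
\[
\Gamma(L)\gtrsim\beta a^p+\alpha_1\sum_{i\ge1}\pi_im_i^p\big(\eps+h_i^2/m_i^2\big).
\]
By \eqref{easy}, $\eps+s^2\ge\eps^{1-p/2}s^p\gtrsim\sqrt\eps\,s^p$ for $s\ge0$. Therefore
\begin{equation}\label{key}
\Gamma(L)\gtrsim\beta a^p+\sqrt{\alpha_1\beta_p}\,\sum_i\pi_ih_i^p .
\end{equation}

\paragraph{Step 2: The fluctuations.} Let $V_1=0$, and for $i\ge2$ let
\[
V_i=\sup_{M\in\gamma_i\setminus\{L_1^*\}}\frac{|Z(M)-Z(L_1^*)|}{\delta(M,L_1^*)^p}.
\]
Proposition \ref{line} gives $\E V_i\lesssim\sqrt{Nv}$, by part (b) if $p\ge0.9$ and by part (a) otherwise. A point of $\gamma_i$ nearest to $L$ is within $2a$ of $L_1^*$. So for every $i$,
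\[
|Z(L)-Z(L_1^*)|\le Wh_i^p+2V_ia^p .
\]
We average these inequalities with the weights $\pi_i$, which avoids any dependence on $K$. By \eqref{key},
\[
T:=\sup_{L\ne L_1^*}\frac{|Z(L)-Z(L_1^*)|}{\Gamma(L)}\lesssim\frac W{\sqrt{\alpha_1\beta_p}}+\frac1\beta\sum_i\pi_iV_i .
\]
Since $N^*\ge d/(2\alpha_1)$, Proposition \ref{holder} applies, and $\E T\lesssim\sqrt{NN^*}$.

\paragraph{Step 3: Concentration.} Apply (F5) to the functions $(f_L-f_{L_1^*})/\Gamma(L)$. By Proposition \ref{line}(a) and \eqref{key}, their second moments are $\lesssim v/\beta^2\le N^*$. By \eqref{env}, their absolute values are
\[
\lesssim\sqrt d/\beta\le d/\alpha_1+\alpha_1/\beta^2\lesssim N^* .
\]
Take $t=cN/N^*$ with $c$ small. For $N\ge CN^*$ we get $T\le N/2$ with probability at least $1-e^{-t}$. On this event the right side of \eqref{split} is at least $N\Gamma(L)/2\gtrsim\beta Na^p$ for all $L$. \qed

\subsection{Proof of Theorem \ref{noise}: Stability Analysis}

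Since $|f_L(\tilde\bx)-f_L(\bx)|\le|\tilde\bx-\bx|^p$, the perturbation changes every energy by at most $N\eta^p$. Hence \eqref{growth} gives $c\beta N\delta(\tilde L,L_1^*)^p\le2N\eta^p$. \qed

\subsection{Proof of Theorem \ref{lower}: Two Ways to Fail}

\subsubsection{Reductions}

Let $\mathrm{fail}(N)$ be the probability that $L_1^*$ is not the unique global $\ell_p$ subspace.

Suppose first that $N\alpha_1\le d/4$. With probability at least $1/2$, fewer than $d$ points are non-outliers, and these lie on some $L\ne L_1^*$. A reflection in each principal plane exchanges $L$ and $L_1^*$. So, conditionally on the non-outliers, the difference between the outlier energies of $L$ and $L_1^*$ is symmetric. Thus $\mathrm{fail}(N)\ge1/4$, for every position of the subspaces.

Next, $\mathrm{fail}(jN)\le j\,\mathrm{fail}(N)$, because a subspace that is the unique minimizer for each of $j$ samples is the unique minimizer for their union. It therefore suffices to prove $\mathrm{fail}(N)\ge c$ in the range
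\begin{equation}\label{range}
C_1d/\alpha_1\le N\le c_1N^*,
\end{equation}
for a large absolute $C_1$ and a small absolute $c_1$. We may assume that $N^*\alpha_1/d$ exceeds any given absolute constant, since otherwise a small $c_1$ makes the range empty.

We first take $L_2^*=\dots=L_K^*=M$, of total weight $\alpha_1-\beta$. (If $K=1$, then $M$ is an auxiliary subspace of weight zero.) We will choose $M$ independently of $N$ and show that, with probability at least $c$, some subspace has \emph{strictly} smaller energy than $L_1^*$. This is an open condition on the data, and \eqref{range} contains finitely many $N$. It therefore keeps probability at least $c/2$ when we make $L_2^*,\dots,L_K^*$ distinct by sufficiently small rotations.

\subsubsection{A Distant Competitor: the Case $v/\beta^2>8w/(\alpha_1\beta_p)$}

Here $N^*\le2v/\beta^2$. Also $\beta\le\alpha_1/2$, because $v\le w$ and $\beta_p\le2\alpha_1$. Let $M$ have $k$ right principal angles with $L_1^*$. Put $\rho=\rho(L_1^*,M)\asymp r^p$ and $X=f_{L_1^*}-f_M$, so that $\E_\mu X=-\beta\rho$.

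The variable $|Q_{L_1^*}\bg|^2-|Q_M\bg|^2$ is a difference of two independent $\chi^2_k$ variables. By (F1) and Markov's inequality, with probability at least $c$ it has absolute value at least $\sqrt k$, both of its terms are $\lesssim D-d$, and $|\bg|^2\lesssim D$. On this event $|X(\bg/|\bg|)|\gtrsim pr^p\sqrt k/(D-d)$. Since $k\ge d(D-d)/D$,
\[
\mathrm{Var}_\mu X\ge\alpha_1\rho^2+\alpha_0\E_{\mu_0}X^2-\beta^2\rho^2\gtrsim v\rho^2 .
\]
Let $S=\sum_{\bx\in\X}(X(\bx)-\E X)$. By \eqref{range} and $\rho^2\gtrsim1/d$, we have $\E S^2\gtrsim Nv\rho^2\gtrsim1$. As $|X|\le1$, it follows that $\E S^4\lesssim(\E S^2)^2$. Hence $\E S_+=\frac12\E|S|\gtrsim\|S\|_2$, and the Paley--Zygmund inequality gives $\Pr(S\ge c\rho\sqrt{Nv})\ge c$. For small $c_1$ we have $c\rho\sqrt{Nv}>N\beta\rho$. On this event $M$ has smaller energy than $L_1^*$.

\subsubsection{Overfitting near a Midpoint: the Case $v/\beta^2\le8w/(\alpha_1\beta_p)$}

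Now
\begin{equation}\label{caseB}
v\le8\eps w,\qquad N\alpha_1\sqrt\eps\le3\sqrt{c_1Nw}.
\end{equation}
Put $l=k$ if $w>2\alpha_1d$, and $l=1$ otherwise. Let $\varrho=\sqrt{l/d}$ and $\phi=\sqrt\eps/2<\pi/4$. Choose $M$ to have $l$ principal angles $2\phi$ with $L_1^*$, the others being zero, and let $L_0$ be the midpoint of $[L_1^*,M]$. Set
\[
\Theta=\eps\varrho^p\sqrt{Nw}.
\]

\paragraph{Step 1: A random subspace near $L_0$.} We construct $\hat L$, having at most $l$ nonzero principal angles with each of $L_1^*$ and $M$, such that
\begin{equation}\label{hatL}
\delta(\hat L,L_0)\le\eps\varrho,\qquad \E Z(\hat L)\le-c\Theta .
\end{equation}
Generate $\X$ by drawing the component sizes $N_j$ and taking the first $N_j$ terms of independent i.i.d.\ sequences from the $\mu_j$. We fit $\hat L$ to the first $n=\lfloor N\alpha_j\rfloor$ terms of one sequence, so that it is independent of all other terms and of the sizes. The median of $N_j$ is at least $n$, so $\E\min(N_j,n)\ge n/2$. Consequently, a mean decrease of $g$ at each of the $n$ fitted points gives $\E Z(\hat L)\le-ng/2$.

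If $w>2\alpha_1d$, take $j=0$. Then $w\asymp p^2\alpha_0d^2/D$ and $N\alpha_0\ge N\alpha_1D/d\ge C_1D$. Proposition \ref{gain} with $\tau=\tau_0\eps/2$ gives \eqref{hatL}, since $\varrho\asymp r$.

If $w\le2\alpha_1d$, take $j=1$. Here $N^*\le18d/(\alpha_1\eps)$, so we may assume $\eps<1/16$. Then $p>15/16$. Also $\alpha_1\le v\le16\eps\alpha_1d$, which forces $d\ge2$. Let $\bn_0$ be a unit normal of $L_1^*$ in the $(d+1)$-dimensional space $L_1^*+M$. The normal of $L_0$ in this space is $\cos\phi\,\bn_0+\sin\phi\,\bn$ for a unit vector $\bn\in L_1^*$. Apply Proposition \ref{gain} inside $L_1^*\cong\R^d$ to the hyperplane $\bn^\perp$, with $\tau=\tau_0\phi$. It gives a hyperplane whose unit normal $\hat\bn$ is within angle $\tau$ of $\bn$. Let $\hat L$ be the hyperplane of $L_1^*+M$ with normal $\cos\phi\,\bn_0+\sin\phi\,\hat\bn$. Then $\delta(\hat L,L_0)\le\tau\phi/\sqrt d\le\eps\varrho$. On $L_1^*$ we have $f_{\hat L}(\bx)=\sin^p\phi\,|\ip{\hat\bn}\bx|^p$. Therefore
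\[
-\E Z(\hat L)\gtrsim\phi^{1+p}d^{-p/2}\sqrt{dn}\gtrsim\Theta ,
\]
and \eqref{hatL} holds again.

\paragraph{Step 2: Its expected energy.} For pairs with at most $l$ nonzero principal angles, $\rho=\E(\sum_{j\le l}x_j^2\sin^2\theta_j)^{p/2}$ with $\bx$ uniform on $\mathbb S^{d-1}$. This is a concave symmetric function of the $\sin^2\theta_j$. Hence $\rho\le\lambda\delta^p$ for a number $\lambda=\lambda(l,d,p)\le1$, with equality when the $l$ angles are equal. Put
\[
a=\delta(L_1^*,\hat L),\qquad b=\delta(\hat L,M),\qquad s=\delta(L_1^*,M)=\varrho\sin2\phi\asymp\varrho\sqrt\eps .
\]
By \eqref{Gamma}, $\Gamma(\hat L)\le\beta a^p+\alpha_1(a^p+b^p-s^p)$.

In the norm $\|\cdot\|_F/\sqrt{2d}$, the matrix $(P_{L_1^*}+P_M)/2$ is at distance $\varrho\sin^2\phi$ from $P_{L_0}$. It is thus within $2\eps\varrho\lesssim\sqrt\eps\,s$ of $P_{\hat L}$. The parallelogram law gives $(a^2+b^2)/2\le(1+C\eps)s^2/4$. By concavity and $q<\eps$,
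\[
a^p+b^p\le2^q(1+C\eps)s^p\le(1+C'\eps)s^p .
\]
Using $\beta\le\alpha_1\eps$, \eqref{easy} and \eqref{caseB}, we conclude that
\begin{equation}\label{loss}
0\le N\Gamma(\hat L)\lesssim N\alpha_1\eps s^p\lesssim N\alpha_1\eps^{3/2}\varrho^p\lesssim\sqrt{c_1}\,\Theta .
\end{equation}

\paragraph{Step 3: Conclusion.} Let
\[
Y=e_{\ell_p}(\X,L_1^*)-e_{\ell_p}(\X,\hat L)=Z(L_1^*)-Z(\hat L)-N\Gamma(\hat L).
\]
For small $c_1$, \eqref{hatL} and \eqref{loss} give $\E Y\gtrsim\Theta$. On the other hand, Propositions \ref{line}(a) and \ref{holder}, with \eqref{easy} and \eqref{caseB}, give
\begin{align*}
\|Y\|_2&\le\|Z(L_1^*)-Z(L_0)\|_2+\|W\|_2(\eps\varrho)^p+C\Theta\\
&\lesssim\sqrt{N\eps w}\,(\varrho\sqrt\eps)^p+\sqrt{Nw}\,(\eps\varrho)^p+\Theta\lesssim\Theta .
\end{align*}
Therefore $\Pr(Y>0)\ge(\E Y)^2/\E Y^2\ge c$. \qed

\section{Discussion}\label{disc}

We have determined, up to absolute constants, the sample size in the recovery theorem of Lerman and Zhang. We close with the scope of this result and some open problems.

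\subsection{Particular Configurations}
Theorem \ref{lower} concerns the worst position of the subspaces. A particular arrangement may need fewer points, and well separated subspaces may allow recovery even when $\beta\le0$; see \cite{TV} for hyperplanes. The sharp order for each arrangement remains open.

\subsection{Beyond Spherically Uniform Distributions}
If the components are spherically symmetric and have no atom at the origin, then scaling each point to unit length produces our model, and the theorems apply to the scaled data. For non-symmetric outliers, $\E_{\mu_0}f_L$ depends on $L$ and adds a term to \eqref{Gamma}. We have not treated that case.

\subsection{The Non-convexity of the Energy}
Like those of \cite{LZ}, our theorems describe the global minimizer of \eqref{energy}. They do not provide an efficient algorithm, and the lower bound does not apply to other estimators. It would be interesting to know for which parameters $L_1^*$ can be found in polynomial time from $O(N^*)$ points.

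\appendix
\section{Supplementary Details}

\subsection{Proof of Lemma \ref{VC}}

Let $T^2=8\log(e\kappa)$ and
\[
U=\sup_{|\bu|=1}\sum_i\big(\ip\bu{\bz_i}^2-T^2\big)_+=\max_S\Big(\Big\|\sum_{i\in S}\bz_i\bz_i^T\Big\|-|S|T^2\Big).
\]
Let $\mathcal N$ be a $1/4$-net of the unit sphere of size at most $9^m$. The second formula shows that $U\le\max_{\bu\in\mathcal N}\sum_i(2\ip\bu{\bz_i}^2-T^2)_+$. Hence
\[
\E e^{U/8}\le9^m(1+2e^{-T^2/8})^n\le(9e)^m ,
\]
and $\|U\|_2\lesssim m$. Since $\Lambda\le T^2+U/m$, we get $\|\Lambda\|_2\lesssim\log(e\kappa)$. Then $\|\Lambda^{p/2}\|_2\lesssim(1+\log\kappa)^{p/2}\le1+p\sqrt\kappa$.

For the first assertion, write
\[
|x|^\gamma=\int_0^T1\{|x|>t\}\,\gamma t^{\gamma-1}dt+(|x|^\gamma-T^\gamma)_+ .
\]
The last term is at most $(x^2-T^2)_+$, so it contributes at most $\E U\lesssim m$. For fixed $t$, the sets $A\cap\{|\ip\bu\bz|>t\}$ have VC dimension $O(m)$ and probability at most $s_t=\min(s,2e^{-t^2/4})$. Apply (F4) with $\sigma^2=\min(1,s_t+1/\kappa)$. Since $\sigma\sqrt\kappa\ge1$, the expected supremum for these sets is
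\[
\lesssim m\sqrt\kappa\,\sigma\log(e/\sigma)\lesssim m\sqrt\kappa\,\sigma^{2/3}\lesssim m\sqrt\kappa\big(s^{1/4}e^{-t^2/48}+\kappa^{-1/3}\big).
\]
Integrate in $t$ and use $T^2\kappa^{-1/3}\lesssim\kappa^{-1/4}$. \qed

\subsection{Proof of Lemma \ref{hyp}}

Put $a=\ip\bv\bz$, $b=\ip{\bv'-\bv}\bz$ and $\bu=(\bv'-\bv)/|\bv'-\bv|$. Then
\[
\frac{(|a+b|^p-|a|^p)_+}{|\bv'-\bv|^p}=|\ip\bu\bz|^p\int_0^11_{A_\tau}(\bz)\,d\tau,\qquad
A_\tau=\{\bz:\ b\ne0,\ \psi(a/b)>\tau\}.
\]
The negative part has the same form with $\bv$ and $\bv'$ exchanged. Thus $H(\mathcal V)\le2\int_0^1Y_\tau\,d\tau$, where
\[
Y_\tau=\sup_{\bv\ne\bv'\in\mathcal V}\Big|\sum_i\xi_i1_{A_\tau}(\bz_i)|\ip\bu{\bz_i}|^p\Big| .
\]
The function $\psi$ is nonpositive on $(-\infty,-1/2]$, increasing on $[-1/2,0]$ and nonincreasing on $[0,\infty)$. So $\{\psi>\tau\}$ is an interval, and the sets $A_\tau$ have VC dimension $O(m)$. Lemma \ref{VC} with $s=1$ proves the first assertion.

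Now let $\mathcal V=\mathbb S^{m-1}$ and let $\bz$ be uniform on $\sqrt m\,\mathbb S^{m-1}$. For $\tau>p$, \eqref{psi} and $|\bv'-\bv|\le2$ give
\[
A_\tau\subset\{|\ip\bv\bz|\le s_\tau|\ip\bu\bz|\},\qquad s_\tau=2e^{1-\tau/p}.
\]
On this set either $|\ip\bv\bz|\le\sqrt{s_\tau}$ or $|\ip\bu\bz|\ge1/\sqrt{s_\tau}$. By (F2), $\Pr(A_\tau)\lesssim e^{-\tau/(2p)}$, and this bound is trivial for $\tau\le p$.

Let $s_*=(e\kappa)^{-3}$ and define $\tau_*$ by $s_{\tau_*}=s_*$, so that $p<\tau_*\lesssim p\log(e\kappa)$. By Lemma \ref{VC},
\[
\int_0^{\min(\tau_*,1)}\E Y_\tau\,d\tau\lesssim m\sqrt\kappa\,\big(p+\tau_*\kappa^{-1/4}\big)\lesssim pm\sqrt\kappa .
\]

For $\tau\ge\tau_*$ we count points instead. Let $J$ be the largest number of the $\bz_i$ in a set $\{|\ip\bv\bz|\le s_*|\ip\bu\bz|\}$ with $\bu,\bv$ unit vectors. Splitting these points into groups of size at most $m$ and using H\"older's inequality gives $Y_\tau\le(J+m)\Lambda^{p/2}$. By Lemma \ref{VC}, it remains to show that $\|J\|_2\lesssim m$.

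Take an $s_*$-net of the unit sphere of size at most $(3/s_*)^m$, and let $\bv_0$ be a net point nearest to $\bv$. Each of the inequalities $|\ip\bu{\bz_i}|>\sqrt\kappa$ and $|\ip{\bv-\bv_0}{\bz_i}|>s_*\sqrt\kappa$ holds for at most $\kappa^{-1}\|\sum\bz_i\bz_i^T\|$ indices. By (F3), this quantity has $L^2$ norm $\lesssim m$. Every other counted point satisfies $|\ip{\bv_0}{\bz_i}|\le2s_*\sqrt\kappa$. Let $J'$ be the largest number of points in such a slab as $\bv_0$ ranges over the net. With $\lambda=\log(e\kappa)$, (F2) gives
\[
\E e^{\lambda J'}\le(3/s_*)^m\exp\big(Cns_*\sqrt\kappa\,e^\lambda\big)\le e^{C\lambda m}.
\]
Hence $\|J'\|_2\lesssim m$, and so $\|J\|_2\lesssim m$. \qed

\end{document}
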